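# Limits of Representation Learning with Feedback: Infinitely Many Tasks, a Sharp Error Floor

Claude

*Autonomous unpublished manuscript*

## Abstract

Pooling many tasks is meant to make a shared representation cheap to learn. The guarantee of Zhang, Lee, Ziemann, Pappas and Matni (2024) nevertheless contains a term $\sigma^2 d_Y r/N$, times a logarithm, that does not decay with the number of tasks. Here $r$ is the representation dimension, $d_Y$ the output dimension, and $N$ the number of samples per task. We determine how much of this term is unavoidable when, as their noise model permits, past noise may influence future covariates and no mixing is imposed. Under iid Gaussian noise of known variance, the minimax in-sample error of a representation learned from infinitely many tasks is of order

$$\frac{\sigma^2 r}{N}\min\Big\{d_YL,\; rL+\sqrt{d_YrL}\Big\},$$

where $L$ is the logarithm of a signal-to-noise ratio. Without feedback it is zero. In particular: 1. for $d_Y\le r$, the term is optimal, and a logarithm is needed; 2. for larger $d_Y$, the optimal error first plateaus and then grows as $\sqrt{d_Y}$; 3. for $d_Y\le r/3$, every learner can suffer transfer risk of order $\sigma^2d_Yr/N$, even with hypercontractive covariates and full task coverage.

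## 1 Introduction

Multi-task representation learning fits a common feature map on many source tasks, so that a new task only has to fit a small head. In the standard regression model, task $t$ has labels $y=F_\star^{(t)}g_\star(x)+w$. The representation $g_\star\in\mathcal G$ takes values in $\mathbb R^r$, and the head $F_\star^{(t)}$ is a $d_Y\times r$ matrix.

Zhang et al. (2024) analyze this model with non-identical covariates and martingale noise. Given $N$ samples from each of $T$ source tasks and $N'$ target samples, they bound the excess risk of empirical risk minimization (ERM), after a burn-in, by a multiple of

$$\frac{\sigma^2d_Yr}{N'}+\mu_X\mu_F\,\sigma^2\left(\frac{d_Yr}{N}\log\frac{B_{\mathcal F}B_{\mathcal G}NT}{\sigma}+\frac{\mathrm C(\mathcal G)}{NT}\right).\tag{1}$$

Here $\mu_X$ and $\mu_F$ measure how well the sources cover the target, $B_{\mathcal F}$ and $B_{\mathcal G}$ bound the heads and features, and $\mathrm C(\mathcal G)$ is the complexity of $\mathcal G$.

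The first term in parentheses, which we call the *head term*, is the cost of fitting the source heads. Those heads are discarded after training, so one may hope that a better learner avoids this cost once $T$ is large. We show that feedback can make the cost unavoidable, and we find its exact order.

### 1.1 Related Work

**Multi-task linear regression:** Du et al. (2021) and Tripuraneni et al. (2021) give transfer guarantees for independent data. Niu et al. (2024) obtain optimal subspace estimation rates for well-represented heads, and these vanish as $T\to\infty$ with $N$ fixed. Cai et al. (2026) study how the rate depends on the geometry of the tasks. We know of no lower bound in this literature that matches the head term uniformly in $T$.

**Regression with adaptive covariates:** Lai and Wei (1982), Khamaru et al. (2021) and Lattimore (2023) exhibit logarithmic or dimensional penalties for estimation from one adaptive trajectory. Hypotheses that are merely close on one trajectory can be separated by many. A floor in $T$ requires two task populations with exactly the same data distribution.

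**Panel data with feedback:** This is the closest prior work. Nickell (1981) and Mikusheva and Sølvsten (2023) quantify the bias of least squares under feedback. Chamberlain (2022) and Lee (2026) show that average coefficients can be unidentified in short panels, and Lee derives bounds that need not be sharp. Bonhomme (2026) surveys the area. Non-identification under feedback is therefore a known phenomenon. Our contribution is its minimax size for a shared representation, jointly in $N$, $r$ and $d_Y$, with the noise law fully known.

Our warm-up example is related to the failure of lagged instruments for random-walk regressors (Blundell and Bond, 1998). It also resembles the informed trader of Kyle (1985), whose orders look like noise.

### 1.2 Contributions

- We construct source tasks whose data distribution does not depend on $g_\star$. Every learner then has transfer risk $\gtrsim\mu_X\mu_F\sigma^2d_Yr/N$, for every $T$ (Theorem 2.2).
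- We extend the construction to many scales and many outputs. This gives the logarithm and a new $\sqrt{d_Y}$ regime (Theorem 2.4).
- We prove a matching upper bound for a penalized ERM, which improves on the head term when $d_Y\gg r$ (Theorem 2.5). We also find the floor for general subgaussian martingale noise (Corollary 2.6).

**Theorem 1.1 (Main result, informal).** *With iid Gaussian noise and arbitrary feedback, the smallest in-sample representation error that can be guaranteed as $T\to\infty$ has the following order.*

| Output dimension | Error floor |
|---|---|
| $d_Y\le r$ | $\sigma^2d_YrL/N$ |
| $r\le d_Y\le rL$ | $\sigma^2r^2L/N$ |
| $rL\le d_Y\le re^L$ | $\sigma^2r\sqrt{d_YrL}/N$ |

**Notation.** We write $\|\cdot\|$ for Euclidean and operator norms and $\|\cdot\|_F$ for the Frobenius norm. The symbols $\lesssim,\gtrsim,\asymp$ hide universal constants. A *standard* matrix has iid $\mathcal N(0,1)$ entries. We abbreviate $d=d_Y$ and $\bar r=\min\{d,r\}$.

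### 1.3 Problem Formulation

An *instance* consists of a finite class $\mathcal G$ of maps into $\mathbb R^r$, an element $g_\star\in\mathcal G$, and a distribution over tasks. A task is a head $F_\star\in\mathbb R^{d\times r}$ together with a possibly randomized rule for generating each covariate from the past. Its labels are

$$y_i=F_\star g_\star(x_i)+w_i,\qquad i=1,\dots,N.$$

The learner knows $\mathcal G$ and sees one trajectory from each of $T$ independent tasks.

**Assumption 1.2 (Gaussian noise).** Each $w_i\sim\mathcal N(0,\sigma^2I_d)$ is independent of the task, of $x_1,\dots,x_i$, and of $w_1,\dots,w_{i-1}$.

This is a special case of the noise assumption of Zhang et al. *Feedback* means that $x_{i+1}$ may depend on $w_1,\dots,w_i$.

**Assumption 1.3 (Scale).** The labels are square integrable, $\mathbb E\|F_\star\|_F^2\le B_{\mathcal F}^2$, and $\frac1N\sum_i\mathbb E\|g(x_i)\|^2\le B_{\mathcal G}^2$ for every $g\in\mathcal G$.

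These are second-moment versions of their boundedness conditions. We measure a representation by its *in-sample error* on a fresh task,

$$\Delta(g)=\mathbb E\min_F\frac1N\sum_{i=1}^N\|Fg(x_i)-F_\star g_\star(x_i)\|^2.$$

Averaging over the trajectory given the task, before minimizing over $F$, gives the task-averaged excess risk $\Delta_{\rm pop}(g)\ge\Delta(g)$.

The proof of (1) first bounds in-sample error using martingale noise alone. It then uses mixing and hypercontractivity to pass to population error. Without mixing, $\Delta_{\rm pop}$ can be large simply because a trajectory fails to explore. A lower bound on $\Delta$ is stronger, since it concerns only the covariates that were visited.

The *error floor* is

$$\mathcal E=\inf_{\text{learners}}\ \sup_{\text{instances}}\ \limsup_{T\to\infty}\ \mathbb E\,\Delta(\hat g_T),\qquad \hat g_T\in\mathcal G.$$

## 2 Main Results

We first record that the floor vanishes without feedback. Section 2.1 then gives a simple example with consequences for transfer, and Section 2.2 determines $\mathcal E$. Throughout, $Z_g\in\mathbb R^{N\times r}$ and $Y\in\mathbb R^{N\times d}$ stack the features and labels of one task.

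**Proposition 2.1.** *If the noise is independent of the task and of the entire covariate sequence, then $\mathcal E=0$.*

*Proof.* Let $P_g$ project onto the column space of $Z_g$. The statistic $\|(I-P_g)Y\|_F^2-\sigma^2d(N-\operatorname{rank}Z_g)$ has mean $N\Delta(g)$. Minimize its average over tasks and apply the law of large numbers. ∎

### 2.1 Warm-Up: One Round of Feedback

We recall the coverage coefficients in (1). Let $\overline\Sigma_g$ be a task's time-averaged second-moment matrix of $g_\star(x)$ after linear regression on $g(x)$.

- Covariate coverage requires $\overline\Sigma_g^{(0)}\preceq\mu_X\overline\Sigma_g$ for every source task and every $g$, where $(0)$ marks the target.
- Head coverage, stated for a task population, requires $F_\star^{(0)\top}F_\star^{(0)}\preceq\mu_F\,\mathbb E[F_\star^\top F_\star]$.

**Theorem 2.2 (Transfer lower bound).** *Let $d\le r/3$, let $N\ge2r$ be even, and let $M\ge2$. There are coordinate projections $\mathcal G=\{g_1,\dots,g_M\}$ and $M$ instances satisfying Assumption 1.2, the $m$-th with $g_\star=g_m$, such that:*

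*(a) The source data have the same distribution in all $M$ instances.*

*(b) Every $g\ne g_\star$ satisfies $\ \sigma^2dr/(12N)\le\Delta(g)\le\Delta_{\rm pop}(g)\le4\Delta(g)$.*

*(c) Under the time-averaged covariate law of each task, every linear map $h$ satisfies $\mathbb E\|h(x)\|^4\le18(\mathbb E\|h(x)\|^2)^2$.*

*(d) For any $\mu>0$, each instance has an iid Gaussian target task with $\mu_X=1$ and $\mu_F=\mu$, with the following property. Suppose $\log M\ge\mu N'dr/(4N)+\log4$. Then for every $T$, any predictor computed from the source data and $N'$ target samples has, in some instance, excess risk at least*

$$\mu\,\frac{\sigma^2dr}{12N}$$

*with probability at least $1/2$.*

The predictor in (d) need not use a representation from $\mathcal G$. Since $M$ does not depend on $T$, the other terms of (1) are negligible when $N'\gg N/\mu$ and $T\to\infty$.

**The construction.** Take $\sigma=1$, $n=N/2$ and $q=r-d$. The covariates and representations are

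$$x=(a,u^1,\dots,u^M)\in\mathbb R^q\times(\mathbb R^d)^M,\qquad g_m(x)=(a,u^m).$$

In each half of the trajectory, the vectors $a_i/\sqrt n$ are the rows of an independent, uniformly random $n\times q$ matrix with orthonormal columns. A task draws a standard $d\times q$ matrix $\Xi$ and has head

$$F_\star=\big[\,\Xi/\sqrt n,\ \ -\sqrt{q/N}\,I_d\,\big].$$

In the first half, all $u^m$ are zero. The projected noise $\overline W=n^{-1/2}\sum_{i\le n}w_ia_i^\top$ is a standard matrix. In instance $m$, set

$$\Gamma^m=(\Xi-\overline W)/\sqrt2,$$

and draw $\Gamma^{m'}$ for $m'\ne m$ as independent standard matrices. In the second half, set $u_i^{l}=\Gamma^{l}a_i/\sqrt q$ for every $l$.

*Proof of (a).* Condition on all the $a_i$. The first-half labels are determined by $\Xi+\overline W$ and by the noise orthogonal to the design. The second-half labels are

$$y_i=\frac{(\Xi-\Gamma^m/\sqrt2)\,a_i}{\sqrt n}+w_i=\frac{(\Xi+\overline W)\,a_i}{2\sqrt n}+w_i .$$

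The matrices $\Xi+\overline W$ and $\Xi-\overline W$ are independent. Hence $\Gamma^1,\dots,\Gamma^M$ are iid and independent of all the labels, whichever $m$ is true. ∎

The true feature $u^m$ cancels exactly the part of the head that the first half left uncertain. It affects the labels but is statistically independent of them. Parts (b)–(d) are proved in Appendix A.1.

**Remark 2.3 (Short-range dependence).** Suppose $q$ divides $n$. We may instead use each $\sqrt q\,e_b$ exactly $n/q$ times per half, and order the samples by $b$. Given the task, the trajectory then consists of $q$ independent blocks of length $N/q$. Parts (a), (b) and (d) hold with the same proofs. Dependence of range $O(N/r)$ therefore suffices, although the constant in (c) then grows with $r$.

### 2.2 The Sharp Floor

Define

$$L=\log\frac{NB_{\mathcal F}^2B_{\mathcal G}^2}{\sigma^2dr^2},$$

and assume for the rest of this section that

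$$r\ge2,\qquad L\ge\max\{6,\log(d/r)\},\qquad N\ge rL.\tag{2}$$

For example, $B_{\mathcal G}^2=r$ and $B_{\mathcal F}^2=\sigma^2d$ give $L=\log(N/r)$. In that case (2) holds whenever $r\geq 2$, $N\ge e^6r$ and $N\ge d$.

**Theorem 2.4 (Lower bound).** *There are two instances satisfying Assumptions 1.2 and 1.3, with a common class $\mathcal G=\{g_+,g_-\}$ of coordinate projections and different true representations, whose data distributions are identical. In each, the wrong representation has*

$$\Delta\gtrsim\frac{\sigma^2r}{N}\Big(\bar rL+\sqrt{d\,\bar rL}\Big).$$

The proof, in Appendix A.2, adds two ideas to the warm-up. First, the cancellation is repeated at about $L$ geometrically spaced scales.

Second, the part $F$ of the head that multiplies the disputed features is random. Feedback can conceal a matrix of squared operator norm about $r$, in suitable units. But it only has to conceal the *posterior mean* of $F$. If the entries of $F$ have small variance $v$, that mean has squared norm about $dv^2L$. This permits $v\asymp\sqrt{r/(dL)}$ and produces the square-root term.

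For the upper bound, set $\lambda=\sigma^2r\bar r/B_{\mathcal F}^2$ and $H_g=Z_g(\lambda I+Z_g^\top Z_g)^{-1}Z_g^\top$. Let $\hat g_T$ minimize the average over tasks of

$$\mathcal C(g)=\min_F\big\{\|Y-Z_gF^\top\|_F^2+\lambda\|F\|_F^2\big\}+\sigma^2(d-\bar r)\operatorname{tr}H_g .\tag{3}$$

For $d\le r$ this is ridge-penalized ERM. The last term is a correction in the style of Mallows (1973).

**Theorem 2.5 (Upper bound).** *Under Assumptions 1.2 and 1.3, almost surely for all large $T$,*

$$\Delta(\hat g_T)\lesssim\frac{\sigma^2r}{N}\Big(\bar rL+\sqrt{d\,\bar rL}\Big).$$

*Together with Theorem 2.4, this gives*

$$\mathcal E\asymp\frac{\sigma^2r}{N}\Big(\bar rL+\sqrt{d\,\bar rL}\Big)\asymp\frac{\sigma^2r}{N}\min\Big\{dL,\;rL+\sqrt{drL}\Big\}.$$

The proof, in Appendix A.3, splits the outputs in two. At most $r$ output directions carry signal, and there we use the offset argument of Liang et al. (2015) and Ziemann and Tu (2022). The other directions contain only noise. Every representation overfits that noise, and we show that the correction in (3) accounts for nearly all of it, even under feedback.

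If the noise law is unknown, the correction is no longer accurate, and the answer changes.

**Corollary 2.6 (Martingale noise).** *Replace Assumption 1.2 by the assumption of Zhang et al. that, given the task, the noise is a conditionally $\sigma^2$-subgaussian martingale difference sequence. Then*

$$\mathcal E\asymp\frac{\sigma^2r}{N}\,(\bar rL+d).$$

## 3 Discussion

Feedback alone moves the minimax floor from zero to the order of the head term when $d_Y\le r$. For $d_Y\gg r$, the results above give the exact extent to which the term can be reduced.

Three limits on scope should be noted.

1. Our examples are not stationary and do not meet the mixing burn-in of Zhang et al. We do not claim that the head term is necessary under all of their hypotheses together. Theorem 2.2 shows that removing it requires more than martingale noise, coverage, and comparability of in-sample and population error.
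2. The logarithm and the $\sqrt{d_Y}$ regime are established for in-sample error and for learners that output a member of $\mathcal G$.
3. Our upper bound concerns $T\to\infty$. We do not quantify how many tasks are needed to reach the floor.

## A Proofs for Section 2

By rescaling labels and heads, we take $\sigma=1$. We use two standard facts.

- **(G1)** A Gaussian vector $X$ with any mean satisfies $\mathbb E\|X\|^4\le3(\mathbb E\|X\|^2)^2$.
- **(G2)** A standard $a\times b$ matrix $X$ satisfies $\mathbb E\|X\|^2\le3(a+b)$, since $\mathbb E\|X\|\le\sqrt a+\sqrt b$ and $\operatorname{Var}\|X\|\le1$.

### A.1 Proof of Theorem 2.2(b)–(d)

Let $m$ be the true index and let $m'\ne m$.

**(b)** Each half has $\sum_ia_ia_i^\top=nI$. After a change of variables, the total squared error of a head placed on $g_{m'}$ is

$$\|A\|_F^2+\|A-(\Gamma^m-A'\Gamma^{m'})/\sqrt2\|_F^2,$$

where $A$ and $A'$ are free. Minimizing over $A$ leaves $\frac14\|\Gamma^m-A'\Gamma^{m'}\|_F^2$. Minimizing over $A'$ projects each row of $\Gamma^m$ off an independent $d$-dimensional subspace. Thus

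$$\Delta(g_{m'})=\frac{d(q-d)}{4N}\ge\frac{dr}{12N}.$$

The head $[\Xi/\sqrt n,\,0]$ depends only on the task, so $\Delta_{\rm pop}(g_{m'})\le dq/(2N)$. This is at most $4\Delta(g_{m'})$ because $q\ge2d$.

**(c)** Fix a task. Within either half, a scalar linear function of $x_i$ has the form $\langle c,a_i\rangle$, where $c$ is a possibly degenerate Gaussian vector independent of $a_i$. Given $c$, its second moment is $\|c\|^2$ and its fourth moment is at most $3\|c\|^4$.

By (G1), the fourth-moment constant within each half is at most $9$. Averaging the halves at most doubles it. Minkowski's inequality extends the bound to vector-valued $h$.

**(d)** Given the task, $\Gamma^m$ has independent entries of variance $1/2$. It is independent of $\Gamma^{m'}$ and of the second-half design. Keeping only the second half, for any $v,\alpha,\beta$,

$$\frac1N\sum_i\mathbb E\big(v^\top u_i^m-\alpha^\top a_i-\beta^\top u_i^{m'}\big)^2\ge\frac12\,\mathbb E\Big\|\frac{\Gamma^{m\top}v-\Gamma^{m'\top}\beta}{\sqrt q}-\alpha\Big\|^2\ge\frac{\|v\|^2}{4}.$$

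Hence $\overline\Sigma_{g_{m'}}\succeq\operatorname{diag}(0,I_d/4)$ in every source task.

Let the target have independent blocks $a\sim\mathcal N(0,I)$ and $u^l\sim\mathcal N(0,I/4)$, so that $\mu_X=1$ is valid. Give it the head $[0,\,-\sqrt{\mu q/N}\,I_d]$. Since $\mathbb E[F_\star^\top F_\star]=\operatorname{diag}(\frac dnI,\frac qNI)$, we have $\mu_F=\mu$.

The $M$ target regression functions are at pairwise squared $L^2$ distance $\mu dq/(2N)$. A predictor therefore has excess risk at least $\mu dq/(8N)\ge\mu dr/(12N)$ for all but at most one of them.

Draw $m$ uniformly. The source data are independent of $m$ by (a). Each target sample has KL divergence $\mu dq/(8N)$ from the law with pure-noise labels. So the mutual information between $m$ and all the data is at most $\mu N'dr/(8N)$. By Fano's inequality, every estimate of $m$ errs with probability at least $1/2$. Applying this to the regression function nearest to the predictor proves the claim. ∎

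### A.2 Proof of Theorem 2.4

Let $k=\lfloor r/2\rfloor$, and let $J=2J'+1$ be the largest odd integer with $6^J\le e^L$. By (2), $J'\ge1$, $J'\asymp L$ and $kJ\le N$. Put

$$p=\frac{k}{d+k},\qquad v=\frac{\max\{p,\sqrt{p/J}\}}{2400},\qquad\kappa=\sqrt6,\qquad s_j^+=1,\qquad s_j^-=(-1)^j.$$

**Step 1: covariates and heads.** A trajectory has $J$ rounds of $k$ samples. All remaining samples have $x=0$. At the start of round $j$, a matrix $\Gamma_j\in\mathbb R^{k\times k}$ is generated by the rule in Step 2. Define

$$U_0^\pm=0,\qquad U_j^\pm=\kappa U_{j-1}^\pm+s_j^\pm\Gamma_j.$$

The $b$-th covariate of round $j$ is

$$x=(a,u^+,u^-)=\gamma\,(\kappa^{j-1}e_b,\;U_j^+e_b,\;U_j^-e_b),\qquad \gamma^2=\frac{NB_{\mathcal G}^2}{k6^J}.$$

Set $g_\pm(x)=(a,u^\pm)$, with an extra zero coordinate if $r$ is odd.

In instance $\omega\in\{+,-\}$, the true representation is $g_\omega$ and the head is $\gamma^{-1}[\Theta,F]$. Here $\Theta,F\in\mathbb R^{d\times k}$ are independent, with iid $\mathcal N(0,2)$ and $\mathcal N(0,v)$ entries respectively. The labels of round $j$ form the matrix $Y_j=\eta_j+W_j$, where $W_j$ is fresh standard noise and

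$$\xi_1=\Theta,\qquad\eta_j=\xi_j+s_j^\omega F\Gamma_j,\qquad\xi_{j+1}=\kappa\eta_j.\tag{4}$$

**Step 2: a feedback rule that equalizes the data distributions.** We build a transcript $\mathcal T_j$ that determines the data of the first $j$ rounds. We also maintain matrices $M_j,V_j,\hat F_j^+,\hat F_j^-$, which are the same functions of $\mathcal T_{j-1}$ in both instances. We prove the following by induction.

1. $\mathcal T_{j-1}$ has the same law in both instances.
2. In instance $\omega$, given $\mathcal T_{j-1}$, the matrices $\xi_j-M_j$ and $F-\hat F_j^\omega$ are independent. The first has iid $\mathcal N(0,2)$ entries, and the second has iid $\mathcal N(0,V_j)$ rows.

Initially, $M_1=\hat F_1^\pm=0$ and $V_1=vI$. Now condition on $\mathcal T_{j-1}$ and drop the subscript $j$. Define

$$C=\tfrac12(s^+\hat F^++s^-\hat F^-),\qquad K=\tfrac12(s^+\hat F^+-s^-\hat F^-),\qquad\chi=\mathbf 1\{\|K\|^2\le k\},$$

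so that $s^\omega\hat F^\omega=C+\omega K$.

Let $\rho$ be the law of an independent pair $(\Gamma^\circ,Q)$, where

- $\Gamma^\circ\in\mathbb R^{k\times k}$ has iid $\mathcal N(0,1/k)$ entries, and
- $Q\in\mathbb R^{d\times k}$ has iid $\mathcal N(0,I-\chi KK^\top/k)$ columns.

Write $\Gamma=\chi\Gamma^\circ$. Under $\rho$, the matrix $Q-\omega K\Gamma$ is standard for *both* signs $\omega$.

In instance $\omega$, the task draws a fresh standard matrix $\zeta$ and computes

$$D=\tfrac12(\xi-M+\sqrt2\,\zeta),\qquad\tilde\xi=\xi-M-D.$$

These are independent standard matrices, and they are independent of $F$. The task then draws $(\Gamma^\circ,Q)$ from $\rho$ conditioned on $Q-\omega K\Gamma=D$. Consequently, $(\Gamma^\circ,Q)$ has law $\rho$ and is independent of $(\tilde\xi,F)$. This defines $\Gamma_j$ before $W_j$ is drawn, so Assumption 1.2 holds.

Put $\tilde F=s^\omega(F-\hat F^\omega)$ and $\tilde\eta=\tilde\xi+\tilde F\Gamma$. By (4),

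$$\eta=M+(Q-\omega K\Gamma)+(C+\omega K)\Gamma+\tilde\eta=M+Q+C\Gamma+\tilde\eta .$$

With another fresh standard matrix $\zeta'$, define

$$\tilde Y=Y-(M+Q+C\Gamma)=\tilde\eta+W,\qquad R=\tilde\eta+\tilde F\Gamma+\zeta'.$$

Append $(\Gamma^\circ,Q,Y,R)$ to the transcript. The conditional law of $(\Gamma^\circ,Q,\tilde\xi,\tilde F)$ does not involve $\omega$, so neither does that of the appended tuple. This proves property 1 for the next round.

The auxiliary observation $R$ restores independence. Up to a constant, minus twice the log density of $(\tilde\eta,\tilde F)$ given $\mathcal T_j$ is

$$\|\tilde\eta-\tilde F\Gamma\|_F^2+\operatorname{tr}(\tilde FV^{-1}\tilde F^\top)+\|\tilde Y-\tilde\eta\|_F^2+\|R-\tilde\eta-\tilde F\Gamma\|_F^2 .$$

The cross terms between $\tilde\eta$ and $\tilde F$ cancel. The entries of $\tilde\eta$ have conditional variance $1/3$, so those of $\kappa\eta$ have conditional variance $2$. Property 2 therefore holds with

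$$V_{j+1}=(V^{-1}+2\Gamma\Gamma^\top)^{-1},\qquad\hat F_{j+1}^\pm=\hat F^\pm+s^\pm R\,\Gamma^\top V_{j+1},$$

$$M_{j+1}=\kappa\big(M+Q+C\Gamma+\tfrac13(\tilde Y+R)\big).$$

This completes the induction, and the two data distributions are identical. We have also shown that $\Gamma_j^\circ$ is independent of $(\mathcal T_{j-1},F)$. In particular, $\Gamma_1^\circ,\dots,\Gamma_J^\circ$ are iid and independent of $F$.

**Step 3: the scale conditions.** The $\Gamma_j$ are martingale differences with $\mathbb E\|\Gamma_j\|_F^2\le k$. Hence $\mathbb E\|U_j^\pm\|_F^2\le k6^j/5$, and

$$\sum_i\mathbb E\|g_\pm(x_i)\|^2\le\gamma^2k\sum_{j\le J}\big(6^{j-1}+6^j/5\big)\le NB_{\mathcal G}^2 .$$

The head satisfies

$$\mathbb E\|F_\star\|_F^2\le\frac{3dk}{\gamma^2}\le\frac{dr^2e^L}{NB_{\mathcal G}^2}=B_{\mathcal F}^2.$$

The labels have all moments, so Assumption 1.3 holds.

**Step 4: the rule is rarely switched off.** Let $\mathcal B$ be the event that $\chi_j=0$ for some $j$. On $\mathcal B$, some $\|\hat F_j^\omega\|^2$ exceeds $k$.

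The transcript has the same law in both instances, so we may study $\hat F^\omega$ in instance $\omega$. There it is the martingale $\hat F_j^\omega=\mathbb E[F\mid\mathcal T_{j-1}]$. Jensen's inequality and (G2) give

$$\mathbb E\|\hat F_{J+1}^\omega\|^2\le3(d+k)v.$$

For a second bound, condition on all the $\Gamma_j^\circ$, and let $G=\sum_j\Gamma_j^\circ\Gamma_j^{\circ\top}$. Each $\Gamma_j^\circ$ is independent of the earlier transcript. Thus the $j$-th increment of $\hat F^\omega$ is still conditionally centered Gaussian, with iid rows of covariance $V_j-V_{j+1}$. These covariances sum to

$$vI-V_{J+1}\preceq2v^2\sum_j\Gamma_j\Gamma_j^\top\preceq2v^2\|G\|I .$$

Append one more conditionally Gaussian increment to make the total exactly $2v^2\|G\|I$. Iterating conditional characteristic functions shows that the resulting sum has iid $\mathcal N(0,2v^2\|G\|)$ entries. By (G2), $\mathbb E\|G\|\le6J$. Jensen's inequality and (G2) now give

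$$\mathbb E\|\hat F_{J+1}^\omega\|^2\le36(d+k)v^2J.$$

Doob's inequality, a union bound over $\omega$, and the choice of $v$ yield

$$\mathbb P(\mathcal B)\le\frac2p\min\{3v,\,36v^2J\}\le\frac1{400}.$$

**Step 5: the error of the wrong representation.** Place any head $\gamma^{-1}[\Theta',F']$ on $g_{-\omega}$, and let $\delta_j\in\mathbb R^{d\times k}$ be its error in predicting $\eta_j$. For $j\ge2$,

$$\delta_j-\kappa\delta_{j-1}=\pm\big(F-(-1)^jF'\big)\Gamma_j .$$

Since $(1+\kappa)^2\le12$, outside $\mathcal B$ we have $\sum_j\|\delta_j\|_F^2\ge\Lambda/12$, where

$$\Lambda=\sum_{l=1}^{J'}\min_{F'}\Big\{\|(F-F')\Gamma_{2l}^\circ\|_F^2+\|(F+F')\Gamma_{2l+1}^\circ\|_F^2\Big\}.$$

Fix $l$. Let $X=[\Gamma^\circ_{2l},\Gamma^\circ_{2l+1}]$, let $P$ project onto its row space, and let $S=\operatorname{diag}(I_k,-I_k)$. The summand equals

$$\min_{F'}\|FX-F'XS\|_F^2=\|FX(I-SPS)\|_F^2.$$

Rotation invariance gives $\mathbb E[X^\top X\mid P]=2P$. Also $P_{11}\sim\mathrm{Beta}(k/2,k/2)$, and so

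$$(2k-1)\,\mathbb EP_{12}^2=\mathbb E[P_{11}-P_{11}^2]=\frac{k}{4(k+1)}.$$

The summand therefore has mean

$$2dv\,\mathbb E\big[k-\operatorname{tr}(PSPS)\big]=2dv\cdot4k^2\,\mathbb EP_{12}^2=\frac{2dv\,k^3}{(k+1)(2k-1)}\ge\frac23dvk .$$

Choosing $F'=0$ gives $\Lambda\le\bar\Lambda:=\sum_{j\ge2}\|F\Gamma_j^\circ\|_F^2$, and $\mathbb E\bar\Lambda=2J'dvk$. Two applications of (G1) give $\mathbb E\bar\Lambda^2\le9(\mathbb E\bar\Lambda)^2$. By Cauchy–Schwarz,

$$N\Delta(g_{-\omega})\ge\frac{\mathbb E\Lambda-\mathbb E[\bar\Lambda\mathbf 1_{\mathcal B}]}{12}\ge\frac{2J'dvk}{12}\Big(\frac13-\frac3{20}\Big)\ge\frac{J'dvk}{36}.$$

Finally, $dp\asymp\bar r$, so $J'dvk\asymp r(\bar rL+\sqrt{d\,\bar rL})$. This proves the theorem. For every $T$, any learner selects the wrong representation with probability $1/2$ on average over the two instances, so the same lower bound holds for $\mathcal E$. ∎

### A.3 Proof of Theorem 2.5

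In the next two lemmas, $z_i\in\mathbb R^r$ is predictable, meaning that it is known before $w_i$ is drawn. The matrices $Z$ and $W$ have rows $z_i^\top$ and $w_i^\top$. We write $H=Z(\lambda I+Z^\top Z)^{-1}Z^\top$, and $\ell>0$ is any upper bound on $\mathbb E\log\det(I+Z^\top Z/\lambda)$.

The first lemma is the usual offset bound, proved by the method of mixtures (Abbasi-Yadkori et al., 2011).

**Lemma A.1.** *Let $y_i=m_i+w_i\in\mathbb R^p$, with $m_i$ predictable and square integrable, and $w_i$ conditionally $1$-subgaussian. There is a random variable $O$ with $\mathbb EO\le2p\ell$ such that*

$$\min_F\Big\{\sum_i\|y_i-Fz_i\|^2+\lambda\|F\|_F^2\Big\}\ge\|W\|_F^2+\frac12\min_F\sum_i\|Fz_i-m_i\|^2-O .$$

*Proof.* Define

$$\Omega(F)=\sum_i\Big(2\langle w_i,Fz_i-m_i\rangle-\tfrac12\|Fz_i-m_i\|^2\Big),\qquad O=\max_F\big\{\Omega(F)-\lambda\|F\|_F^2\big\}.$$

Expanding the square gives the stated inequality.

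For fixed $F$, subgaussianity gives $\mathbb Ee^{\Omega(F)/4}\le1$. Integrate this against the probability density proportional to $e^{-\lambda\|F\|_F^2/4}$. The Gaussian integral yields

$$\mathbb E\Big[e^{O/4}\det\big(I+Z^\top Z/(2\lambda)\big)^{-p/2}\Big]\le1 .$$

Jensen's inequality completes the proof. ∎

The second lemma controls how far feedback can move the fitted noise energy from its fixed-design mean.

**Lemma A.2.** *Suppose each $w_i\sim\mathcal N(0,I_p)$ is independent of the past, including $z_i$. Then*

$$\mathbb E\big|\operatorname{tr}(W^\top HW)-p\operatorname{tr}H\big|\le2r\sqrt{3p\ell}+2r\ell .$$

*Proof.* Define

$$V_i=\lambda I+\sum_{j\le i}z_jz_j^\top,\qquad S_i=\sum_{j\le i}z_jw_j^\top,\qquad A_i=S_iS_i^\top-p(V_i-\lambda I),$$

and let $\Psi_i=\|V_i^{-1/2}A_iV_i^{-1/2}\|_F$. The quantity inside the expectation is $|\operatorname{tr}(V_N^{-1}A_N)|\le\sqrt r\,\Psi_N$.

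The process $A_i$ has conditionally centered increments

$$z_i(S_{i-1}w_i)^\top+(S_{i-1}w_i)z_i^\top+(\|w_i\|^2-p)z_iz_i^\top .$$

The parts that are odd and even in $w_i$ are uncorrelated. Moreover, $V_i$ is predictable, and $\|V^{-1/2}AV^{-1/2}\|_F$ does not increase when $V$ increases. Writing $h_i=z_i^\top V_i^{-1}z_i\le1$, we obtain

$$\mathbb E[\Psi_i^2\mid\text{past}]\le\Psi_{i-1}^2+4h_i\operatorname{tr}(V_{i-1}^{-1}S_{i-1}S_{i-1}^\top)+2ph_i^2 .$$

The trace is at most $pr+\sqrt r\,\Psi_{i-1}$. Therefore

$$\mathbb E[\Psi_i^2\mid\text{past}]\le\Psi_{i-1}^2+h_i\big(6pr+4\sqrt r\,\Psi_{i-1}\big).$$

For any $c>0$, concavity of the square root gives

$$\mathbb E\Big[\sqrt{\Psi_i^2+c^2}\ \Big|\ \text{past}\Big]\le\sqrt{\Psi_{i-1}^2+c^2}+h_i\Big(\frac{3pr}{c}+2\sqrt r\Big).$$

Since $h_i=1-\det V_{i-1}/\det V_i\le\log(\det V_i/\det V_{i-1})$, we have $\mathbb E\sum_ih_i\le\ell$. Summing over $i$ gives $\mathbb E\Psi_N\le c+\ell(3pr/c+2\sqrt r)$. Take $c=\sqrt{3pr\ell}$. ∎

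*Proof of Theorem 2.5.* For every $g$, concavity of $\log\det$, Assumption 1.3 and (2) give

$$\mathbb E\log\det(I+Z_g^\top Z_g/\lambda)\le r\log(1+e^Ld/\bar r)\le3rL=:\ell .$$

Given the task, rotate the outputs so that only the first $\bar r$ rows of $F_\star$ can be nonzero. This changes neither (3) nor the noise law. Split $Y=[Y_1,W_2]$ and $W=[W_1,W_2]$ accordingly.

The minimum in (3) equals $\operatorname{tr}(Y^\top(I-H_g)Y)$. Hence

$$\mathcal C(g)-\|W\|_F^2=\Big[\operatorname{tr}\big(Y_1^\top(I-H_g)Y_1\big)-\|W_1\|_F^2\Big]-\Big[\operatorname{tr}(W_2^\top H_gW_2)-(d-\bar r)\operatorname{tr}H_g\Big].\tag{5}$$

By Lemma A.1, the first bracket has mean at least $N\Delta(g)/2-2\bar r\ell$. For $g=g_\star$, substituting the true head shows that its mean is at most $\lambda B_{\mathcal F}^2=r\bar r$.

The second bracket vanishes when $d\le r$. Otherwise Lemma A.2 bounds its absolute mean. Thus every $g$ with $\mathbb E\,\mathcal C(g)\le\mathbb E\,\mathcal C(g_\star)$ satisfies

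$$\tfrac12N\Delta(g)\le r\bar r+2\bar r\ell+\mathbf 1\{d>r\}\big(4r\sqrt{3d\ell}+4r\ell\big)\lesssim r\Big(\bar rL+\sqrt{d\,\bar rL}\Big).$$

Since $\mathcal G$ is finite, the strong law of large numbers shows that $\hat g_T$ is almost surely such a $g$ for all large $T$. As $\Delta$ is bounded on $\mathcal G$, the bound also holds for $\limsup_T\mathbb E\Delta(\hat g_T)$. ∎

### A.4 Proof of Corollary 2.6

**Upper bound.** Only the second bracket in (5) needs a new estimate. We use a standard net argument, as in Sarkar and Rakhlin (2019). For a unit vector $e$, the method of mixtures gives

$$\mathbb E\Big[\exp\big(\tfrac12e^\top W_2^\top H_gW_2e\big)\det(I+Z_g^\top Z_g/\lambda)^{-1/2}\Big]\le1 .$$

Sum over a $1/2$-net of the unit sphere with at most $5^d$ points, and apply Jensen's inequality. This gives

$$\mathbb E\|W_2^\top H_gW_2\|\le4(\ell+2d\log5).$$

The matrix $W_2^\top H_gW_2$ has rank at most $r$, and $\operatorname{tr}H_g\le r$. So for $d>r$ the second bracket has absolute mean $\lesssim r(d+\ell)$. The preceding proof then gives $N\mathcal E\lesssim r(\bar rL+d)$.

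**Lower bound.** Theorem 2.4 supplies the term $r\bar rL/N$. For the other term, take $x_i=i$ and $\gamma^2=NB_{\mathcal G}^2/r$. For $i\le r$, set $g_1(i)=g_2(r+i)=\gamma e_i$, and let both maps be zero elsewhere.

Give the head iid $\mathcal N(0,\gamma^{-2})$ entries, so that $\mathbb E\|F_\star\|_F^2=e^{-L}B_{\mathcal F}^2$. Let the noise be zero on the support of the true representation and standard Gaussian elsewhere.

The labels are then iid $\mathcal N(0,I_d)$ under either representation, while the wrong representation has $\Delta=dr/N$. Hence $\mathcal E\ge dr/(2N)$. ∎
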